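# Does the Implicit Equilibrium Return Exist? Power Trading Costs with Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more agents and power trading costs, market clearing defines the expected return $\mu$ only implicitly. Kratsios, Shi, Sun and Zhang train a neural network to approximate it. We ask whether this process exists, and how regular it is. For any number of agents and any square-integrable volatility, we prove that there is a unique equilibrium cumulative return. In a Brownian filtration it has an integrable rate $\mu$. This rests on Tsirelson's theorem on triple points, and it fails in a filtration that merely has Brownian martingale representation. The rate is nevertheless very irregular. In the constant-volatility benchmark with three types of agents, either the parameters satisfy an explicit collinearity condition, or $\int_0^t\mu_r^2\,dr=\infty$ almost surely for every $t>0$. This holds for every cost exponent in $(1,2)$. In the second case the price has no equivalent martingale measure, and the customary square-integrable class contains no equilibrium.

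## 1. Introduction

Equilibrium models with trading costs explain how illiquidity is reflected in expected returns. They usually postulate a price $dS=\mu\,dt+\sigma\,dB$ and look for a square-integrable $\mu$ that clears the market. For quadratic costs, this has been carried out with exogenous volatility in [5] and with endogenous volatility in [7, 11]. Empirical costs are closer to a power $3/2$ of the trading rate [1]. For such costs, [6] constructs a long-run equilibrium with two agents and constant volatility. In all these cases, $\mu$ is the average of the agents' marginal risk costs and inherits their regularity.

With nonquadratic costs and a third agent, this formula is lost. Kratsios, Shi, Sun and Zhang [10] therefore let the discriminator of their Reinforced-GAN learn $\mu$ from the clearing condition. Their guarantee approximates $\mu$ uniformly on short random intervals, under smoothness hypotheses. This leaves a prior question: *does the clearing price have a drift rate at all, and if so, is that rate square integrable?*

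**Contributions.** We work with the linear-quadratic (LQ) preferences of [10] and a cost exponent $q\in(1,2)$.

1. For every square-integrable volatility there is exactly one equilibrium cumulative return (Theorem 3.1). The number of agents, their risk aversions and the horizon are arbitrary, and the data need not be Markovian.
2. In a Brownian filtration this return has a rate $\mu$, which we compute whenever someone trades (Theorem 3.2). In the filtration of Walsh's Brownian motion it can contain a local time (Theorem 4.1).
3. In the benchmark economy, $\mu$ can fail to be square integrable on every initial time interval. For three types of agents we determine exactly when this happens (Theorem 3.3).
4. When a single agent switches between buying and selling, the critical exponent for square integrability is $q=5/3$ (Theorem 4.2).

Existence uses a planner, as in [12], and first-order conditions, as in [2, 5]. The additional point is that the clearing price is a difference of convex functions of the agents' valuations. Absolute continuity uses Tsirelson's theorem [14], in the form due to Barlow, Émery, Knight, Song and Yor [3]. It also uses an analogue of the spinning measure of Walsh semimartingales [4, 8]. Singular equilibrium prices were found earlier in frictionless consumption models [9], where the cause is a boundary constraint on consumption.

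**Organization of the Paper.** Section 2 describes the market. Section 3 states the main results, and Section 4 varies their hypotheses. The proofs are in the appendices.

**Notation.** The filtration $(\mathscr F_t)_{t\le T}$ satisfies the usual conditions and carries a $d$-dimensional Brownian motion $B$. We assume that $\mathscr F_0$ is trivial and that all martingales are continuous. The filtration is *Brownian* if $B$ generates it. We write $\mathbb E_t$ for conditional expectation and $\mathcal L^a$ for the progressive processes in $L^a(dt\otimes\mathbb P)$. Set
$$p=\frac1{q-1}>1,\qquad x^{\langle a\rangle}=\operatorname{sign}(x)|x|^a,\qquad 0^{\langle a\rangle}=0 .$$
These powers act coordinatewise. For $v\in\mathbb R^N$, let $\bar v$ be the mean of its coordinates and $\Pi v=v-\bar v\mathbf 1$.

## 2. Market Equilibrium Models

### 2.1. Risk Sharing Economy

The interest rate is zero. One risky asset, in supply $s$, has price
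$$S_t=S_0+A_t+\int_0^t\sigma_r\,dB_r,\qquad \sigma\in\mathcal L^2 .$$
The *cumulative return* $A$ is continuous and adapted, starts at zero, and has integrable variation. We do not assume that $dA=\mu\,dt$.

Agent $n\in\{1,\dots,N\}$ has risk aversion $\gamma_n>0$, an $\mathbb R^d$-valued endowment volatility $\xi_n\in\mathcal L^2$, and position $\varphi_n=\varphi_{n,0}+\int_0^\cdot\dot\varphi_n\,dt$. The initial positions sum to $s$. Trading at rate $\dot\varphi$ costs $\Lambda_t|\dot\varphi|^q/q$, where $\Lambda$ is progressive, bounded, and bounded away from zero.

### 2.2. Individual Optimization Problems

Let $\mathcal A$ be the set of $\dot\varphi\in\mathcal L^q$ with $\varphi\sigma\in\mathcal L^2$. Such a rate is *admissible* for $A$ if $\mathbb E\int|\varphi|\,|dA|<\infty$. Agent $n$ maximizes, over admissible rates,
$$J_n(\dot\varphi)=\mathbb E\Big[\int_0^T\varphi\,dA-\int_0^T\Big(\frac{\gamma_n}2\|\varphi\sigma+\xi_n\|^2+\frac\Lambda q|\dot\varphi|^q\Big)dt\Big].$$

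### 2.3. Equilibrium

**Definition 2.1.** $A$ is an *equilibrium return for $\sigma$* if the agents have optimal rates with $\sum_n\dot\varphi_n=0$. The price is then a *Radner equilibrium* for the dividend $\mathfrak S=S_T$.

An equilibrium with endogenous volatility is, in particular, an equilibrium for its own $\sigma$. Theorems 3.1 and 3.2 therefore apply to it.

## 3. The Implicit Equilibrium Return

### 3.1. The Clearing Map

For $v\in\mathbb R^N$, define $M(v)\in\mathbb R$ and $\Theta(v)\in\mathbb R^N$ by
$$\sum_n\big(v_n-M(v)\big)^{\langle p\rangle}=0,\qquad \Theta(v)=\big(v-M(v)\mathbf 1\big)^{\langle p\rangle}.$$
For an allocation in $\mathcal A^N$, the marginal risk cost, marginal valuation and marginal trading cost of agent $n$ are
$$h_n=\gamma_n\,\sigma\cdot(\varphi_n\sigma+\xi_n),\qquad U_{n,t}=-\mathbb E_t\int_t^Th_n\,dr,\qquad Y_n=\Lambda\dot\varphi_n^{\langle q-1\rangle}.$$

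**Theorem 3.1 (Existence and uniqueness).** For each $\sigma\in\mathcal L^2$ there is exactly one equilibrium return $A$, and all of $\mathcal A$ is admissible for it. The equilibrium allocation is the unique element of $\mathcal A^N$ with
$$Y=U-M(U)\mathbf 1,\qquad\text{equivalently}\qquad\dot\varphi=\Lambda^{-p}\,\Theta(U).\tag{3.1}$$
The return $A$ is the finite variation part of the semimartingale $M(U)$.

We always use the continuous version of $Y$ given by (3.1).

### 3.2. Existence of a Rate

**Theorem 3.2.** Let the filtration be Brownian. Then $dA=\mu\,dt$ with $\mu\in\mathcal L^1$. Write $dU_n=h_n\,dt+\eta_n\,dB$. Almost everywhere on $\{Y\ne0\}$,
$$\mu=\sum_nw_n\Big(h_n+\frac{p-1}2\,\frac{\|Z_n\|^2}{Y_n}\Big),\qquad w_n=\frac{|Y_n|^{p-1}}{\sum_k|Y_k|^{p-1}},\qquad Z_n=\eta_n-\sum_kw_k\eta_k .\tag{3.2}$$
Terms with $Y_n=0$ are omitted.

Thus the Itô form postulated in [10] loses no equilibria. The second term in (3.2) cancels when $N=2$ and is absent for quadratic costs. It causes the irregularity described next.

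### 3.3. Failure of Square Integrability

The *benchmark economy* has a Brownian filtration with $d=1$, and
$$\sigma\equiv\alpha>0,\qquad\Lambda\equiv\lambda,\qquad\xi_{n,t}=\xi_nB_t,\qquad\sum_n\xi_n=0,\qquad\varphi_{n,0}=\frac{\bar\gamma s}{\gamma_n},$$
where $1/\bar\gamma=\sum_n1/\gamma_n$. The endowments and initial positions are those of [10, Section 4], and the volatility is constant as in [6].

Let $\Gamma=\operatorname{diag}(\gamma_n)$. Agents with the same pair $(\gamma_n,\xi_n)$ are of the same *type*. Call the economy *aligned* if there are constants $a,c$ with
$$\gamma_n\xi_n=a+c\,\xi_n^{\langle q-1\rangle}\quad\text{for all }n .$$
Equivalently, $\Theta(\Gamma\xi)\in\mathbb R\xi$. Every economy with at most two types is aligned.

**Theorem 3.3 (Main dichotomy).** Consider the benchmark economy.

1. If it is aligned, then $\mu\in\mathcal L^2$.
2. If it has three types and is not aligned, then for all $N$, $T$, $\lambda$ and $q\in(1,2)$,
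$$\mathbb P\Big(\int_0^t\mu_r^2\,dr=\infty\ \text{ for every }t\in(0,T]\Big)=1.\tag{3.3}$$
3. Suppose it has any number of types and is not aligned. Suppose also that $p$ is not an odd integer, and that no nonempty proper subset of the coordinates of $\Theta(\Gamma\xi)$ sums to zero. Then (3.3) holds for all sufficiently large $\lambda$.

For example, take three agents with equal risk aversions and $\xi=(1,2,-3)$. With quadratic costs, $\mu$ is the frictionless constant, as in [5, Corollary 5.3]. With $q=3/2$ the economy is not aligned, so (3.3) holds.

Property (3.3) has three consequences.

- By uniqueness, no equilibrium return lies in $\mathcal L^2$, the class used in [5, 6].
- By Girsanov's theorem, $S$ has no equivalent local martingale measure. The agents' problems remain well posed because they pay trading costs.
- If $\mu^\theta$ is the output of any discriminator that is locally bounded in the state, then $\int_0^\tau|\mu-\mu^\theta|^2dt=\infty$ for every random time $\tau>0$. A uniform approximation guarantee of the kind in [10] therefore cannot extend to this economy.

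## 4. Ablation Study for LQ Preferences

Theorem 3.1 produces explicit equilibria. Let $W$ be an $\mathbb R^N$-valued martingale with all moments. Take $d=1$, $\sigma=\Lambda=\gamma_n=1$ and $\varphi_{n,0}=0$, and define
$$\dot\varphi_t=\Theta\big((T-t)W_t\big),\qquad \xi_{n,t}=-W_{n,t}-\varphi_{n,t}.\tag{4.1}$$
Then $h=-W$ and $U_t=(T-t)W_t$. Hence (3.1) holds, and $\varphi$ is the equilibrium allocation for these endowments.

### 4.1. Removing the Brownian Filtration

Consider Walsh's Brownian motion on three equally likely rays, started at the origin. Its radial part is $\rho=B+L$, where $B$ is a Brownian motion and $L$ is the local time at the origin. Every martingale in its filtration is a stochastic integral with respect to $B$. The processes $W_n=\rho\,(\mathbf 1_{\{\text{ray }n\}}-\tfrac13)$ are martingales. See [4] for these facts.

**Theorem 4.1.** In the resulting economy (4.1),
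$$dA_t=\Big(\frac1{1+2^{q-1}}-\frac13\Big)\big((T-t)\,dL_t-\rho_t\,dt\big).$$
Hence, for every $q\in(1,2)$, no price of the form $dS=\mu\,dt+dB$ is an equilibrium.

All the data here are Itô processes driven by $B$. Itô calculus and martingale representation alone therefore cannot prove Theorem 3.2.

### 4.2. Removing the Idle Start

In the benchmark, nobody trades at time zero. We now consider a time at which only one agent is idle.

**Theorem 4.2.** Let the filtration be Brownian and let $\tau<T$ be a stopping time. Suppose that, almost surely:

- $Y_{1,\tau}=0$ and $Y_{n,\tau}\ne0$ for all $n\ge2$;
- $h$ and $\eta$ are right-continuous at $\tau$, and $Z_{1,\tau}\ne0$.

If $q<5/3$, then almost surely $\mu^2$ is integrable on some right neighbourhood of $\tau$. If $5/3\le q<2$, then almost surely it is integrable on none.

The hypotheses hold, for instance, in (4.1) with $W=(B,1,-1)$ and $\tau=0$.

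## 5. Conclusion

In a Brownian market the implicit return exists and is integrable, but three types of agents suffice to destroy its square integrability. In the benchmark, the centred valuations $\Pi U$ remain Lipschitz functions of the state (Appendix C). This suggests learning the valuations and applying $M$, instead of learning $\mu$.

We have not solved the terminal condition $S_T=\mathfrak S$ for a prescribed dividend. In particular, Theorem 3.3 concerns constant volatility and does not cover the linear dividend used in the experiments of [10].

## Appendix A. Existence and Uniqueness

The map $M$ is increasing in each coordinate and satisfies $M(cv+m\mathbf 1)=cM(v)+m$ for all real $c,m$. It is therefore odd, homogeneous and 1-Lipschitz. By the implicit function theorem it is $C^1$ off $\mathbb R\mathbf 1$, with $\partial_nM$ proportional to $|v_n-M(v)|^{p-1}$. The map $\Theta=\Theta\circ\Pi$ is odd and homogeneous of degree $p>1$, so it is $C^1$ everywhere.

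**Lemma A.1.** Let $R(v)=\|(v-M(v)\mathbf 1)^+\|_p$. Then $R+M$ and $R-M$ are convex and positively homogeneous.

*Proof.* The functions $a_\pm(v,m)=\|(v-m\mathbf 1)^\pm\|_p$ are jointly convex, and both equal $R(v)$ at $m=M(v)$. For $m<M(v)$, the vector $y=(v-m\mathbf 1)^+$ is nonzero and
$$-\partial_ma_+=\frac{\sum_ny_n^{p-1}}{\|y\|_p^{p-1}}\ge1 .$$
Likewise $\partial_ma_-\ge1$ for $m>M(v)$. Thus $\max(a_+,a_-)\ge R(v)+|m-M(v)|$, with equality at $m=M(v)$. It follows that
$$R(v)\pm M(v)=\min_m\big[\max(a_+,a_-)(v,m)\pm m\big].$$
Partial minimization preserves convexity. ∎

We also use integration by parts. Let $D$ be continuous and adapted with integrable variation, and put $V_t=-\mathbb E_t[D_T-D_t]$. Let $\psi$ be adapted and absolutely continuous, with $V\dot\psi\in\mathcal L^1$ and $\mathbb E\int|\psi||dD|<\infty$. Then
$$\mathbb E\int\psi\,dD=-\psi_0V_0-\mathbb E\int V\dot\psi\,dt.\tag{A.1}$$
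For bounded $\psi$ this follows from the product rule and localization. The general case follows by truncating $\psi$.

*Proof of Theorem 3.1.*

**Step 1 - The planner.** Minimize
$$\sum_n\mathbb E\int_0^T\Big(\frac{\gamma_n}2\|\varphi_n\sigma+\xi_n\|^2+\frac\Lambda q|\dot\varphi_n|^q\Big)dt$$
over $\mathcal A^N$, subject to $\sum_n\dot\varphi_n=0$. The space $\mathcal A$ is a reflexive Banach space under the norm $\|\dot\varphi\|_{\mathcal L^q}+\|\sigma\int_0^\cdot\dot\varphi\|_{\mathcal L^2}$. The functional is continuous, coercive and strictly convex, so it has a unique minimizer.

Transfer a bounded trading rate from agent $k$ to agent $n$ and use (A.1). This gives $Y_n-U_n=Y_k-U_k$. Together with $\sum_nY_n^{\langle p\rangle}=0$, it yields (3.1).

**Step 2 - Every solution of (3.1) is an equilibrium allocation.** Note that $h\in\mathcal L^1$. If $f$ is convex and $C$-Lipschitz, Jensen's inequality shows that $f(U)+C\int_0^\cdot\|h\|dt$ is a submartingale of class (D). Apply the Doob–Meyer theorem with $f=R\pm M$. Then $M(U)$ and $R(U)$ are martingales plus continuous processes $A$ and $K$ of integrable variation, and
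$$|dA|\le dK+C\|h\|\,dt .$$
By (3.1), $0\le R(U)\le C\|Y\|\in\mathcal L^{q/(q-1)}$. For any $\dot\varphi\in\mathcal A$, apply (A.1) to $K$ and $|\varphi|\wedge j$, and let $j\to\infty$. This gives
$$\mathbb E\int|\varphi||dA|\le\mathbb E\int R(U)|\dot\varphi|\,dt+C\,\mathbb E\int|\varphi|\,\|h\|\,dt .$$
The first term is finite by Hölder's inequality. The second is finite because $|\varphi h_n|\le\gamma_n\|\varphi\sigma\|\,\|\varphi_n\sigma+\xi_n\|$. So all of $\mathcal A$ is admissible.

The finite variation part of $Y_n$ is $\int h_n\,dt-A$. With $\psi=\varphi-\varphi_n$, concavity and (A.1) give
$$J_n(\dot\varphi)-J_n(\dot\varphi_n)\le\mathbb E\int\psi\,(dA-h_n\,dt)-\mathbb E\int Y_n\dot\psi\,dt=0 .$$

**Step 3 - Uniqueness.** Take any equilibrium and put $P_t=-\mathbb E_t[A_T-A_t]$. Bounded perturbations of an optimal rate give $Y_n=U_n-P$. Market clearing forces $P=M(U)$. Hence (3.1) holds, and $A$ is the process constructed in Step 2.

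All of $\mathcal A$ is therefore admissible. For allocations that clear the market, $\sum_nJ_n$ equals $s\,\mathbb EA_T$ minus the planner's functional. The equilibrium allocation is thus the planner's minimizer, and it determines $A$. ∎

*Proof of Theorem 4.1.* The number $m=M(1,0,0)$ solves $(1-m)^p=2m^p$, so $m=(1+2^{q-1})^{-1}$. By symmetry, $M(U_t)=(m-\frac13)(T-t)\rho_t$. Theorem 3.1 gives the formula. The measure $dL$ is nonzero and singular, and $m\neq\frac13$. ∎

## Appendix B. Absolute Continuity

Throughout this appendix the filtration is Brownian. We extend it beyond $T$ and keep all processes constant there.

For a random time $g$, let $\mathscr F_g$ and $\mathscr F_{g+}$ be generated by the values at $g$ of optional and of progressive processes, respectively. We use two published results.

- **Splitting theorem [3].** In a Brownian filtration of any finite dimension, if $g$ is the end of an optional set, then $\mathscr F_{g+}$ is generated by $\mathscr F_g$ and at most one further event.
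- **Balayage formula [13, Theorem VI.4.2].** Let $X$ be a continuous semimartingale with $X_0=0$, and let $g_t=\sup\{r<t:X_r=0\}$. For bounded predictable $k$, one has $k_{g_t}X_t=\int_0^tk_{g_r}\,dX_r$.

For a continuous semimartingale $X$, the process $\int\mathbf 1_{\{X=0\}}dX$ has finite variation. If $X\ge0$, it is half the local time at zero and is increasing [13, Section VI.1].

The next lemma is Tsirelson's triple-point principle [14], in a form that allows an arbitrary drift.

**Lemma B.1.** Let $X^1,X^2,X^3\ge0$ be continuous semimartingales with $X^iX^j=0$ for $i\ne j$. Put $dL^i=\mathbf 1_{\{X^i=0\}}dX^i$. Then the minimum of measures $dL=dL^1\wedge dL^2\wedge dL^3$ vanishes.

*Proof.* Write $X^i$ as a local martingale plus $L^i+D^i$, where $dD^i$ is carried by $\{X^i>0\}$. By stopping, we may assume that the martingales, the $L^i$ and the variations of the $D^i$ are bounded. The measure $dL$ is carried by the closed set $\mathcal Z=\{X^1=X^2=X^3=0\}$.

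Fix $a<b$ and define
$$\theta=\inf(\mathcal Z\cap[a,b])\wedge b,\qquad \hat X^i_t=X^i_{t\wedge b}-X^i_{t\wedge\theta}\ge0 .$$
Let $g$ be the last common zero of the $\hat X^i$ in $[0,b]$. On $E_i=\{\hat X_b^i>0\}$, continuity gives $\hat X^i>0$ throughout $(g,b]$. The $E_i$ are therefore disjoint events in $\mathscr F_{g+}$.

By the splitting theorem there is an event $C$ such that
$$E_i=(E_i'\cap C)\cup(E_i''\setminus C),\qquad E_i',E_i''\in\mathscr F_g .$$
After removing overlaps, the $E_i'$ are disjoint, and so are the $E_i''$. Each outcome then lies in at most two of the three sets $E_i'\cup E_i''$, and we can select a missing index in an $\mathscr F_g$-measurable way. Optional processes are predictable in this filtration. Hence there are predictable indicators $k^i$ with $\sum_ik^i=1$ and $k^i_g=0$ on $E_i$.

Apply the balayage formula to $\hat X^i$ and $k^i$ at time $b$. Its left side vanishes, because on $E_i$ the last zero of $\hat X^i$ is $g$. On its right side, $g_t=t$ for $dL^i$-almost every $t\in(\theta,b]$. Taking expectations gives
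$$\mathbb E[L_b-L_a]\le\sum_i\mathbb E\int_\theta^bk^i\,dL^i\le\sum_i\mathbb E\int_\theta^b|dD^i| .$$
Summing over a partition of mesh $\delta$ yields
$$\mathbb EL_T\le\sum_i\mathbb E\int\mathbf 1_{\{\operatorname{dist}(t,\mathcal Z)\le\delta\}}|dD^i_t| .$$
The right side tends to zero with $\delta$, since $dD^i$ does not charge $\mathcal Z$. ∎

**Lemma B.2.** Let $u$ be an Itô process in a Euclidean space. Let $\mathcal D$ be the space of differences of convex, positively homogeneous functions. If $f\in\mathcal D$ is odd, then $\int\mathbf 1_{\{u=0\}}df(u)$ is absolutely continuous.

*Proof.* For $g\in\mathcal D$, the process $g(u)$ is a semimartingale. Put $d\ell^g=\mathbf 1_{\{u=0\}}dg(u)$, and write $\ell$ for the case $g=\|\cdot\|$. The map $g\mapsto d\ell^g$ is linear and sends nonnegative functions to nonnegative measures. Thus $|d\ell^g|\le\max_{\mathbb S}|g|\,d\ell$, where $\mathbb S$ is the unit sphere.

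The vector lattice $\mathcal D$ is dense in $C(\mathbb S)$ by the Stone–Weierstrass theorem. Choose a countable dense rational subspace that contains $f$, the norm, the coordinates, and the bumps
$$x\mapsto(e\cdot x-c\|x\|)^+$$
for rational $c\in(0,1)$ and $e$ in a countable dense subset of $\mathbb S$.

Fix a path outside a null set. For $d\ell$-almost every $t$, the densities $d\ell^g/d\ell$ define a positive functional of norm one on this subspace. It extends to a probability measure $\nu_t$ on $\mathbb S$, so that $d\ell^g=\nu_t(g)\,d\ell$.

Apply Lemma B.1 to each triple of bumps with disjoint supports in $\mathbb S$. It shows that $\nu_t$ is supported on at most two points, for $d\ell$-almost every $t$.

For linear $g$, the measure $d\ell^g$ is absolutely continuous, because $u$ is an Itô process. Hence $\nu_t$ has barycentre zero almost everywhere for the singular part of $d\ell$. A centred probability measure on at most two points of $\mathbb S$ equals $\frac12(\delta_e+\delta_{-e})$ for some $e$. Since $f$ is odd, $\nu_t(f)=0$ there. ∎

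*Proof of Theorem 3.2.* We have $M(U)=\bar U+M(\Pi U)$ and $\{Y=0\}=\{\Pi U=0\}$. By Lemmas A.1 and B.2, the measure $\mathbf 1_{\{Y=0\}}dA$ is absolutely continuous.

The function $y^{\langle p\rangle}$ has a locally absolutely continuous derivative. Applying the Itô–Tanaka formula to $\sum_nY_n^{\langle p\rangle}=0$ gives
$$\sum_n|Y_n|^{p-1}\big(dU_n-dM(U)\big)+\frac{p-1}2\sum_nY_n^{\langle p-2\rangle}\,d\langle Y_n\rangle=0 .$$
On $\{\|Y\|>\delta\}$, divide by $\sum_k|Y_k|^{p-1}$. The martingale parts show that $Y_n$ has volatility $Z_n$ there. The finite variation parts then give $dA=\mu\,dt$ with (3.2). Let $\delta\downarrow0$. Finally, $\mu\in\mathcal L^1$ because $A$ has integrable variation. ∎

*Proof of Theorem 4.2.* Choose a stopping time $\tau'>\tau$ such that, on $[\tau,\tau')$, the processes $h$ and $\eta$ are pathwise bounded, while $\|Z_1\|$ and the $|Y_n|$ with $n\ge2$ stay away from zero. By (3.2),
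$$\mu_t=O(1)+c_t\,Y_{1,t}^{\langle p-2\rangle},$$
where $c_t$ is bounded above and away from zero. Let $L^a$ be the local time at level $a$ that $Y_1$ accumulates on $[\tau,t]$, where $t<\tau'$. The occupation formula gives
$$\int_\tau^t\mu^2\,dr<\infty\iff\int|a|^{2p-4}L^a\,da<\infty .$$
The function $a\mapsto L^a$ is bounded with compact support. This proves the claim for $p>3/2$, that is, for $q<5/3$.

Now let $p\le3/2$. Let $E\in\mathscr F_\tau$ be the event that $\mu^2$ is integrable on some right neighbourhood of $\tau$. On $E$, shrink $\tau'$ so that $\int_\tau^{\tau'}(h_1-\mu)^2\|Z_1\|^{-2}dt\le1$. By Girsanov's theorem, there is an equivalent measure under which, on $E$, the process $Y_1$ is a local martingale on $[\tau,\tau']$. It starts at zero and has a strictly increasing bracket. Hence $L^a$ is continuous in $a$, and $L^0>0$ for every $t>\tau$. The integral diverges, so $\mathbb P(E)=0$. ∎

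## Appendix C. Analysis of the Benchmark

Replacing $(\gamma_n,\xi_n)$ by $(\alpha^2\gamma_n,\xi_n/\alpha)$, we may take $\alpha=1$. If $\xi=0$, nobody trades and $\mu$ is constant, so assume $\xi\ne0$.

Let $H$ be the space of zero-sum vectors that are constant on each type. By uniqueness, the state $X=\varphi-\varphi_0+\xi B$ takes values in $H$. Moreover $h=\bar\gamma s\mathbf 1+\Gamma X$.

The plan is to show that, arbitrarily soon after time zero, $X$ passes close to the origin without hitting it. With a fixed probability, each such passage adds a fixed amount to $\int\mu^2dt$.

### C.1. Preliminaries

Call $z\in H\setminus\{0\}$ *curved* if $b\mapsto M(u+bz)$ is non-affine for every $u\in H\setminus\mathbb Rz$.

**Lemma C.1.** The curved vectors form an open set. With three types, every $z\ne0$ is curved. Under the hypotheses of Theorem 3.3(3), $\Pi\Gamma\xi$ is curved.

*Proof.* It suffices to test unit vectors $u\perp z$, and limits of affine functions are affine. Openness follows by compactness.

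With three types, $H$ is a plane. If $M$ were affine on a line missing the origin, homogeneity and oddness would make it linear on $H$, and hence on $H+\mathbb R\mathbf 1$. Let $N_i$ be the sizes of the types and $a_i=N_i^{-1/p}$. Listing one coordinate per type, $M$ vanishes at $(a_1,-a_2,0)$ and at $(a_1,0,-a_3)$. It does not vanish at their sum, because $2^p\ne2$.

Finally, let $z=\Pi\Gamma\xi$ and suppose that $M(u+bz)=m_0+m_1b$. Then $m_1=M(z)$, and all the numbers $y_n=z_n-m_1$ are nonzero. With $b_n=(m_0-u_n)/y_n$,
$$\sum_n\Theta_n(z)\,(b-b_n)^{\langle p\rangle}=0\quad\text{for all }b .$$
Since $p$ is not an odd integer, $b^{\langle p\rangle}$ is not smooth at zero. The $\Theta_n(z)$ with $b_n=b_1$ must therefore sum to zero. By hypothesis all the $b_n$ then coincide, which gives $u\in\mathbb Rz$. ∎

**Lemma C.2.** There is a continuous map $F:[0,T]\times H\to H$ with $\Pi U_t=-F(t,X_t)$ and the following properties.

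**(a)** $F(t,\cdot)$ is odd and Lipschitz with constant $L=T\max_n\gamma_n$. For some $c_1>0$, we have $\|F(t,x)\|\ge c_1\|x\|$ whenever $t\le T/2$ and $\|x\|\le1$.

**(b)** The directional derivative $\partial_\xi F$ exists and is continuous. Uniformly for bounded arguments,
$$F(t+\varepsilon^2r,\,x+\varepsilon b\xi)=F(t,x)+\varepsilon b\,\partial_\xi F(t,x)+o(\varepsilon).$$

**(c)** Put $z_0=\partial_\xi F(0,0)\ne0$. There are $z_1,z_2\in H$ with $z_1+3z_2=-\Pi\Gamma\xi$ and
$$F(t,b\xi)=z_0b+z_1tb+z_2b^3+o\big((\sqrt t+|b|)^3\big).$$
Moreover, $z_0\to T\,\Pi\Gamma\xi$ as $\lambda\to\infty$.

*Proof.*

**Step 1 - The value function.** For $H$-valued controls $a$, put $X_r=x+\xi B_r+\int_0^ra$ and
$$v(t,x)=\min_a\mathbb E\int_0^{T-t}\Big(\frac12X\cdot\Gamma X+\frac\lambda q\|a\|_q^q\Big)dr .$$
At $(0,0)$ this is the planner's problem, up to a constant. The function $v(t,\cdot)$ is convex and even. Define $F(t,x)=\mathbb E\int_0^{T-t}\Pi\Gamma X\,dr$ along the optimal trajectory. Using the same control from $x+k$ gives
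$$v(t,x+k)\le v(t,x)+k\cdot F(t,x)+\tfrac L2\|k\|^2 .$$
Together with convexity, this shows that $F=\nabla v$ and that $F$ is $L$-Lipschitz in $x$.

Not trading for an initial period $r$ shows that $0\le v(t-r,x)-v(t,x)\le Cr(1+\|x\|^2)$. Hence $v$ and $F$ are jointly continuous. By dynamic programming, the continuation of an optimal control is optimal. Therefore $\Pi U_t=-F(t,X_t)$, and the first-order condition (3.1) gives, from any starting point,
$$dX=-\lambda^{-p}\,\Theta\big(F(t,X)\big)\,dt+\xi\,dB.\tag{C.1}$$

Let $\Delta$ be the difference of the optimal trajectories from $x$ and from $-x$, driven by the same $B$. Averaging their controls yields
$$v(t,x)-v(t,0)\ge\tfrac18\,\mathbb E\int\Delta\cdot\Gamma\Delta\,dr .$$
The drift in (C.1) is locally Lipschitz. So there is $r_0\in(0,T/2)$ such that, for $\|x\|\le1$, we have $\|\Delta\|\ge\|x\|$ on $[0,r_0]$ whenever $\sup_{r\le r_0}|B_r|\le1$. Since $x\cdot F(t,x)\ge v(t,x)-v(t,0)$, part (a) follows.

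**Step 2 - A heat equation on each line.** Along an optimal trajectory, $F(\cdot,X)+\int\Pi\Gamma X$ is a martingale. Stop it after time $r$, or earlier if $|B|$ reaches $1$. Using (a) and (C.1), we obtain, locally uniformly as $r\downarrow0$,
$$\big\|F(t,x)-\mathbb EF(t+r,x+\xi B_r)-r\,\Pi\Gamma x\big\|\le r\big(C\lambda^{-p}\|x\|^p+o(1)\big),$$
with $C$ independent of $\lambda$. Test this against smooth functions and let $r\downarrow0$. For each $x$, the function $f(t,b)=F(t,x+b\xi)$ then satisfies, in distributions,
$$\partial_tf+\tfrac12\partial_b^2f=-\Pi\Gamma(x+b\xi)-g_x,\qquad\|g_x(t,b)\|\le C\lambda^{-p}\|x+b\xi\|^p .$$
It is continuous, has linear growth, and vanishes at $T$. Let $k$ be the heat kernel, extended by zero to negative times. Duhamel's formula gives
$$f(t,b)=(T-t)\,\Pi\Gamma(x+b\xi)+\int_0^T\!\!\int_{\mathbb R}k(r-t,y-b)\,g_x(r,y)\,dy\,dr.\tag{C.2}$$

**Step 3 - Expansions.** We use the standard pointwise Schauder argument. Fix a base point $(t_0,0)$ and put $\varrho=|r-t_0|^{1/2}+|y|$. Suppose that $g_x=O(\varrho^\nu)$ near this point, with $\nu\ge0$. Let $j<\nu+2$ be an integer, and let $(t,b)$ be at parabolic distance $\varepsilon$ from the base point.

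Expand the kernel in $(t,b)$ to parabolic order $j$, counting time twice. Its derivatives of order $i$ are $O(\varrho^{-1-i})$, and the volume element is of order $\varrho^2d\varrho$. The Taylor coefficients are therefore integrable against $g_x$. They define a polynomial annihilated by $\partial_t+\frac12\partial_b^2$. The regions $\varrho\le2\varepsilon$ and $\varrho>2\varepsilon$ contribute the respective errors
$$O(\varepsilon^{\nu+2})\qquad\text{and}\qquad O\Big(\varepsilon^{j+1}\Big(1+\int_\varepsilon^1\varrho^{\nu-j}d\varrho\Big)\Big).$$
Gaussian decay controls large $|y|$. Both errors are $o(\varepsilon^j)$.

The choice $(\nu,j)=(0,1)$ gives the expansion in (b), uniformly on compact sets. It exhibits $\partial_\xi F$ as a locally uniform limit of continuous difference quotients, so $\partial_\xi F$ is continuous.

At $x=0$ and $t_0=0$ we may take $(\nu,j)=(p,3)$. Since $f$ is odd in $b$, this gives the expansion in (c). Applying $\partial_t+\frac12\partial_b^2$ to its polynomial part gives $z_1+3z_2=-\Pi\Gamma\xi$. Finally, $z_0\ne0$ by (a), and (C.2) gives $z_0=T\,\Pi\Gamma\xi+O(\lambda^{-p})$. ∎

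### C.2. Proof of Theorem 3.3

**Step 1 - The aligned case.** Restrict the planner to rates in $\mathbb R\xi$. The minimizer has $X=\beta\xi$ with $\beta\in\mathcal L^2$, and its first-order condition is $\xi\cdot(Y-U)=0$. By alignment, both $\Pi Y$ and $\Pi U$ are multiples of $\Pi\xi^{\langle q-1\rangle}$, which is not orthogonal to $\xi$. Hence $\Pi Y=\Pi U$, and (3.1) holds. Then
$$M(U_t)=-\bar\gamma s(T-t)-M(\Gamma\xi)\,\mathbb E_t\int_t^T\beta\,dr ,$$
so $\mu=\bar\gamma s+M(\Gamma\xi)\beta\in\mathcal L^2$. This proves part 1.

From now on the economy is not aligned. By Lemmas C.1 and C.2(c), $z_0$ is curved in part 2, and also in part 3 once $\lambda$ is large.

**Step 2 - The transverse drift.** Let $\pi$ be the orthogonal projection of $H$ onto $H\cap\xi^\perp$, and put $\phi(t,b)=\pi\Theta(F(t,b\xi))$. We claim that for some $\kappa>0$,
$$\delta^{-\kappa}\phi(\delta^2t,\delta b)\to\phi_0(t,b)\quad\text{locally uniformly as }\delta\downarrow0,\tag{C.3}$$
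where $\phi_0$ is continuous, $\phi_0(t,0)=0$, and $\phi_0\not\equiv0$.

If $\Theta(z_0)\notin\mathbb R\xi$, take $\kappa=p$ and $\phi_0=b^{\langle p\rangle}\pi\Theta(z_0)$. This covers part 3 for large $\lambda$, since $\Theta(\Gamma\xi)\notin\mathbb R\xi$.

It remains to treat three types with $\Theta(z_0)\in\mathbb R\xi$. The vectors $z_1$ and $z_2$ cannot both lie in $\mathbb Rz_0$. Otherwise $\Pi\Gamma\xi$ would lie there too, and the economy would be aligned. Put $Q(t,b)=z_1tb+z_2b^3$.

- Suppose all $\xi_n\ne0$. Then all coordinates of $y=z_0-M(z_0)\mathbf 1$ are nonzero. The derivative
$$D\Theta(z_0)k=\big(p|y_n|^{p-1}(k_n-\nabla M(z_0)\cdot k)\big)_n$$
is injective on $H$ and maps $z_0$ into $\mathbb R\xi$. So $\pi D\Theta(z_0)$ has kernel $\mathbb Rz_0$. Thus (C.3) holds with $\kappa=p+2$ and $\phi_0=|b|^{p-1}\pi D\Theta(z_0)Q$.
- Suppose some $\xi_n=0$. Since $H$ is a plane, $\pi x=x_ne$ for a fixed vector $e\neq0$. The Lipschitz function $u\mapsto u_n-M(u)$ vanishes on $\mathbb Rz_0$ and has the same derivative $\chi$ at all nonzero points of that line. The gradient $\nabla M(z_0)$ vanishes on the type of agent $n$, so $\chi$ is nonzero on $H$ and has kernel $\mathbb Rz_0$. Thus (C.3) holds with $\kappa=3p$ and $\phi_0=\chi(Q)^{\langle p\rangle}e$. Near $b=0$, uniformity follows from the Lipschitz bound.

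**Step 3 - Near misses of the origin.** Write $X=\beta\xi+\pi X$. While $\|X\|\le1$, equation (C.1) gives
$$\beta_t=B_t+O(t),\qquad\frac d{dt}\pi X=-\lambda^{-p}\phi(t,\beta)+O(\|\pi X\|).$$
Choose times $0<t_0<t_1$ and a continuous path $\omega$ with $\omega_0=0$, $\omega_{t_0}=1$, $\omega_{t_1}=-1$, and
$$\int_0^t\phi_0(r,\omega_r)\,dr\ne0\quad\text{for all }t\in[t_0,t_1].$$
Such a path waits at zero, spends a short time near a point where $\phi_0\ne0$, and makes all its other moves much faster.

Consider the event that $B^\delta_r=\delta^{-1}B_{\delta^2r}$ stays in a fixed thin tube around $\omega$ on $[0,t_1]$. Its probability $c_0>0$ does not depend on $\delta$. On this event, (C.3) and Gronwall's lemma give, uniformly for $t\le t_1$,
$$\delta^{-\kappa-2}\,\pi X_{\delta^2t}=-\lambda^{-p}\int_0^t\phi_0(r,B^\delta_r)\,dr+o(1).$$
For a thin enough tube and small $\delta$, the process $\beta$ therefore changes sign on $[\delta^2t_0,\delta^2t_1]$, while $0<\|\pi X\|\le\delta$ there. Define
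$$\tau=\inf\{t\ge\delta^2t_0:\beta_t=0\}\wedge\delta^2t_1,\qquad E_\delta=\{\beta_\tau=0,\ 0<\|X_\tau\|\le\delta\}\in\mathscr F_\tau .$$
Then $\mathbb P(E_\delta)\ge c_0$ for all small $\delta$.

**Step 4 - The contribution of one near miss.** Work on $E_\delta$, conditionally on $\mathscr F_\tau$. Put $\varepsilon=\|X_\tau\|$ and
$$\tilde B_r=\frac{B_{\tau+\varepsilon^2r}-B_\tau}\varepsilon,\qquad u_r=\frac{F(\tau+\varepsilon^2r,\,X_{\tau+\varepsilon^2r})}\varepsilon .$$
Then $\tilde B$ is a Brownian motion. As long as $r$ and $\tilde B$ remain in fixed bounded sets, (C.1) and Lemma C.2(b) give
$$u_r=u_0+z_0\tilde B_r+o(1).\tag{C.4}$$
The error has a deterministic bound that tends to zero with $\delta$.

Since $X_\tau\perp\xi$, Lemma C.2(a) and (b) give $\|u_0\|\le L$ and $\|u_0+bz_0\|\ge c_1-o(1)$ for $|b|\le L/\|z_0\|$. For small $\delta$, the vector $u_0$ therefore lies in the compact set
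$$\mathcal K=\{u\in H:\ \|u\|\le L,\ \operatorname{dist}(u,\mathbb Rz_0)\ge c_1/2\}.$$

For $u\in\mathcal K$, the function $b\mapsto M(u+bz_0)$ is not affine. Its value at $0$ therefore differs from that of its chord over some interval $[-a,a']$ with $a,a'>0$. Let $\rho$ be the exit time of $\tilde B$ from that interval, capped at a large constant. Then $\mathbb EM(u+z_0\tilde B_\rho)\ne M(u)$.

By compactness, finitely many such stopping rules serve all of $\mathcal K$, with a common margin $3\vartheta>0$. Choose $\rho$ among them measurably in $u_0$. By (C.4), for small $\delta$ the increment $D=M(u_\rho)-M(u_0)$ is bounded and satisfies $|\mathbb E_\tau D|\ge2\vartheta$.

Since $M(F(t,X_t))=\bar U_t-M(U_t)$, we can write $D=\mathcal N+\mathcal J$. Here $\mathcal N$ is a local martingale increment and
$$\mathcal J=\frac1\varepsilon\int_\tau^{\tau+\varepsilon^2\rho}(\bar h-\mu)\,dt .$$
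Up to time $\rho$, both $u$ and its drift $-\varepsilon\Pi\Gamma X$ are bounded. Itô's formula for $\|u\|^2$ gives $\mathbb E_\tau\operatorname{tr}\langle u\rangle_\rho\le C$, with $C$ independent of $\delta$. Since $M$ is 1-Lipschitz, $\langle M(u)\rangle\le\operatorname{tr}\langle u\rangle$. Hence $\mathbb E_\tau\mathcal N=0$ and $\mathbb E_\tau\mathcal N^2\le C$.

It follows that $\mathbb E_\tau|\mathcal J|\ge2\vartheta$ and $\mathbb E_\tau\mathcal J^2\le C'$. The Cauchy–Schwarz inequality gives both
$$\mathbb P\big(|\mathcal J|\ge\vartheta\,\big|\,\mathscr F_\tau\big)\ge\frac{\vartheta^2}{C'}\qquad\text{and}\qquad\mathcal J^2\le\rho\int_\tau^{\tau+\varepsilon^2\rho}(\mu-\bar h)^2dt .$$

**Step 5 - The zero-one law.** By Steps 3 and 4, there are constants $c,C>0$ such that
$$\mathbb P\Big(\int_0^{C\delta^2}(\mu-\bar h)^2\,dt\ge c\Big)\ge c\quad\text{for all small }\delta .$$
These events decrease as $\delta\downarrow0$. On their intersection, $(\mu-\bar h)^2$ is not integrable on any initial interval. Since $\bar h$ is continuous, the event in (3.3) has probability at least $c$. It belongs to $\mathscr F_{0+}$, so its probability is one by Blumenthal's law. ∎

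## References

[1] R. Almgren, C. Thum, E. Hauptmann and H. Li, *Direct estimation of equity market impact*, Risk 18 (2005).

[2] P. Bank, H. M. Soner and M. Voß, *Hedging with temporary price impact*, Math. Financ. Econ. 11 (2017).

[3] M. T. Barlow, M. Émery, F. B. Knight, S. Song and M. Yor, *Autour d'un théorème de Tsirelson sur des filtrations browniennes et non browniennes*, Séminaire de Probabilités XXXII (1998), 264–305.

[4] M. T. Barlow, J. Pitman and M. Yor, *On Walsh's Brownian motions*, Séminaire de Probabilités XXIII (1989), 275–293.

[5] B. Bouchard, M. Fukasawa, M. Herdegen and J. Muhle-Karbe, *Equilibrium returns with transaction costs*, Finance Stoch. 22 (2018).

[6] L. Gonon, J. Muhle-Karbe and X. Shi, *Asset pricing with general transaction costs: theory and numerics*, Math. Finance 31 (2021).

[7] M. Herdegen, J. Muhle-Karbe and D. Possamaï, *Equilibrium asset pricing with transaction costs*, Finance Stoch. 25 (2021).

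[8] T. Ichiba, I. Karatzas, V. Prokaj and M. Yan, *Stochastic integral equations for Walsh semimartingales*, Ann. Inst. Henri Poincaré Probab. Stat. 54 (2018).

[9] I. Karatzas, J. P. Lehoczky and S. E. Shreve, *Equilibrium models with singular asset prices*, Math. Finance 1 (1991).

[10] A. Kratsios, X. Shi, Q. Sun and Z. Zhang, *Generative market equilibrium models with stable adversarial learning via reinforcement link*, arXiv:2504.04300 (2025).

[11] J. Muhle-Karbe, X. Shi and C. Yang, *An equilibrium model for the cross section of liquidity premia*, Math. Oper. Res. 48 (2023).

[12] T. Negishi, *Welfare economics and existence of an equilibrium for a competitive economy*, Metroeconomica 12 (1960).

[13] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[14] B. Tsirelson, *Triple points: from non-Brownian filtrations to harmonic measures*, Geom. Funct. Anal. 7 (1997).
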